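# Approximate Voronoi covers: tight size bounds and a planar approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a Voronoi diagram can approximate a tessellation, or equivalently, how well a teacher can convey a geometric concept to the nearest neighbor algorithm. Our first question is "How many labelled points are needed to reproduce a partition of the unit cube in $\mathbb R^d$ into $n$ convex pieces, if volume $\varepsilon$ may be misclassified?" For each fixed $d\ge2$, we show that $O(n^{(d+1)/2}\varepsilon^{-(d-1)/2})$ points always suffice. When $\varepsilon$ lies between $1/n$ and a constant depending on $d$, this is optimal up to a constant factor, even for two classes made of axis-parallel boxes.

We also consider the problem of finding a good diagram for a particular tessellation. For each fixed $\varepsilon>0$, we give a polynomial-time algorithm that takes a polygonal tessellation of the unit square and an integer $k$, and returns at most $k$ labelled points whose misclassified area exceeds the minimum for $k$ points by at most $\varepsilon$.

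## 1. Introduction

A nearest neighbor classifier is a Voronoi diagram with a label on each cell. The number of examples it must store to represent a concept is therefore a geometric quantity. It bounds what any training method can achieve, however the examples are chosen.

Salzberg, Delcher, Heath and Kasif [12] studied this quantity in their helpful teacher model, and gave constructions for teaching a polygonal tessellation with a permitted error area. Heath and Kasif [8] then considered *Voronoi covers*, which reproduce a planar tessellation with no error, and showed that minimizing their size is NP-hard. They closed by asking for Voronoi approximations to tessellations with provable guarantees.

Later work has concentrated on exact covers in the plane. Aloupis et al. [1] give a construction whose size depends on the geometry of the input. Bishop [5] proves that $O(n^{5/2})$ points suffice for every planar straight line graph with $n$ vertices. For approximation, Suzuki and Iri [14] fit a Voronoi diagram by a descent method, which need not find the optimum. Heveling and Reitzner [9] determine the error when a single convex body is approximated using uniformly random sites. We know of no earlier tight worst-case bound for approximate covers, and of no polynomial-time approximation scheme.

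We answer the question of Heath and Kasif in two ways. Error is always measured by volume in the unit cube.

First, we determine how many examples are needed. For $n$ convex pieces in fixed dimension $d\ge 2$, and for $1/n\le\varepsilon\le c_d$, the worst-case number is

$$\Theta\big(n^{(d+1)/2}\,\varepsilon^{-(d-1)/2}\big).$$

The lower bound is Theorem 3.2. The upper bound is Theorem 4.4, and it holds for all $\varepsilon\in(0,1)$, whatever the angles, aspect ratios and numbers of facets of the pieces. In the plane the bound is $n^{3/2}/\sqrt\varepsilon$. Thus a small constant error saves a factor of $n$ over Bishop's exact bound, but does not allow a linear number of examples.

Second, in the plane, we show that a best diagram with $k$ sites can be found in polynomial time up to any fixed additive error (Theorem 5.4). No additional sites are used. The sites and labels may be unrestricted, or they may be required to come from a given training set.

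Some ingredients are familiar. Pairs of sites mirrored across a boundary appear in [1, 12]. Inscribed disks are central to the triangulations of Bern, Mitchell and Ruppert [4], and Bishop [5] propagates points across thin pieces by reflection. Placing thin strips beside small features is the usual source of quadratic lower bounds for exact meshes [3]. Our algorithm uses shifted grids [2, 7, 10] and the lifting of Voronoi diagrams [6]. The main new steps are to sample entire propagation paths by a Poisson process, and to separate the scales of a Voronoi diagram whose cells may be arbitrarily thin.

## 2. Problem definition

Fix $d\ge2$ and let $Q=[0,1]^d$. A *tessellation* $T$ of size $n$ is a partition of $Q$ into $n$ convex polytopes with nonempty, disjoint interiors, called *pieces*. Each piece has a label, and labels may repeat. A planar polygonal tessellation with $n$ edges has this form after it is cut into $O(n)$ triangles.

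An *example* is a point of $\mathbb R^d$, called its *site*, together with a label. Let $P$ be a finite nonempty set of examples with distinct sites. A point of $Q$ is *misclassified* if its nearest example and its piece have different labels. Ties have volume zero and are ignored. We write $\operatorname{err}(P)$ for the misclassified volume, and call $P$ an *$\varepsilon$-cover* if $\operatorname{err}(P)\le\varepsilon$. We call $P$ *truthful* if each example lies in the interior of a piece with the same label.

Implicit constants depend only on $d$. The open ball with center $x$ and radius $R$ is $B(x,R)$. We use three standard facts.

- **Sections** [13]. The $(d-1)$-volume of the section of a convex body by a hyperplane is a unimodal function as the hyperplane is translated.
- **Ridges** [13]. For a $d$-dimensional convex polytope, multiply the $(d-2)$-volume of each $(d-2)$-face (ridge) by the angle between the inner normals of its two facets, and add the products. The sum is $2\pi$ times the intrinsic volume $V_{d-2}$, which is monotone under inclusion. It is therefore $O(t^{d-2})$ for a polytope in a cube of side $t$.
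- **Poisson processes** [11]. A Poisson process $\Pi$ with finite intensity measure $\mu$ misses a set $A$ with probability $e^{-\mu(A)}$. For measurable $f\ge0$, the Mecke formula states that $\mathbb E\sum_{\tau\in\Pi}f(\tau,\Pi)=\int\mathbb E f(\tau,\Pi\cup\{\tau\})\,d\mu(\tau)$.

## 3. Tessellations that are hard to teach

Our lower bound uses layers of stripes. Coarse stripes in different directions force examples to be present almost everywhere in a slab. This keeps the Voronoi cells short, so that the fine stripes require many cells.

Let $D=d^{3/2}$ and $L=32dD$, and fix an even integer $M\ge8L$. Let $H\le t$ be positive multiples of $M$. We scale the cube to $[0,t]^d$ and divide the slab $0\le x_d\le H$ into layers $j-1\le x_d\le j$. Layer $j$ has the *type* $i\in\{1,\dots,d\}$ with $i\equiv j\pmod d$.

A layer of type $i$ is cut into stripes by the hyperplanes $x_i\in w\mathbb Z$, where $w=1/(8d)$ if $i<d$ and $w=1/t$ if $i=d$. The stripes are labelled alternately 0 and 1. The rest of the cube is one box, labelled 0. There are at most $9dHt$ pieces.

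Divide the slab into cubes of side $M$, called *blocks*. Every point of the slab at distance at least $d$ from its boundary has a unit lattice cube of each type entirely within distance $D$.

**Lemma 3.1.** *For any set $P$ of examples, each block either has misclassified volume at least $c_0=2^{-d}/3$, or has at least $t/2$ sites in its interior.*

**Proof.** Let $r(x)$ be the distance from $x$ to the nearest site, and let $z$ be the center of the block.

Suppose first that $r(z)\le3L$. Take a unit cube $U$ of type $d$ within distance $D$ of $z$, and let $m$ be the number of Voronoi cells that meet $U$. Their sites are within $3L+2D<4L$ of $z$, so they are interior to the block. For each such cell $V$, the volume of the horizontal sections of $V\cap U$ is unimodal and at most 1. The volumes occupied by the two labels in $V\cap U$ therefore differ by at most the stripe width $1/t$. Hence the error in $U$ is at least $(1-m/t)/2$. Either this is at least $1/4$, or $m\ge t/2$.

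Now suppose that $r(z)>3L$. Let $e$ be the unit vector pointing to $z$ from a nearest site, and let $z_0=z-Le$, so that $r(z_0)=r(z)-L$. Consider $x$ within distance $D$ of $z_0$. Write $x=p+ru$, where $p$ is its nearest site and $r=r(x)\ge L$. The point $x+Le$ is within $D$ of $z$, so

$$|ru+Le|\ \ge\ r(z)-D\ \ge\ r+L-2D.$$

Squaring gives $rL|u-e|^2\le4D(r+L)$, and hence $|u-e|^2\le8D/L=1/(4d)$. Choose $i$ with $|e_i|\ge1/\sqrt d$. Then $|u_i|\ge1/(2\sqrt d)$ for every such $x$.

Take a unit cube $U$ of type $i$ within distance $D$ of $z_0$. Let $w$ be its stripe width, and let $U_0$ be the concentric cube of side $1/2$. For $x\in U_0$, put $\varphi(x)=x-wu/|u_i|$. This moves $x$ toward its site by at most $1/4$, so $\varphi(x)$ lies in $U$ and in the same Voronoi cell. It changes $x_i$ by exactly $w$. Thus at least one of $x$ and $\varphi(x)$ is misclassified.

The map $\varphi$ is injective, since it translates each ray from a site along itself. Its Jacobian is $(1-w/|x_i-p_i|)^{d-1}\ge1/2$. The volume $2^{-d}$ of $U_0$ is therefore at most three times the error in $U$. ∎

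**Theorem 3.2.** *For every $d\ge2$ there is $c_d>0$ with the following property. If $1/n\le\varepsilon\le c_d$, there is a tessellation with two labels and at most $n$ axis-parallel boxes for which every $\varepsilon$-cover has $\Omega(n^{(d+1)/2}\varepsilon^{-(d-1)/2})$ examples. The examples need not be truthful or lie in $Q$.*

**Proof.** Let $K=2M^d/c_0$, and let $\gamma>0$ be a small constant. Take $t$ to be the largest multiple of $M$ not exceeding $\gamma\sqrt{n/\varepsilon}$, and $H$ the least multiple of $M$ with $H\ge K\varepsilon t$.

Note that $1/c_d\le\sqrt{n/\varepsilon}\le n$. The number of pieces is at most $9d(K\gamma^2+M\gamma)n$, which is at most $n$ for small $\gamma$. For small $c_d$, we also have $t\ge\frac\gamma2\sqrt{n/\varepsilon}$ and $H\le t$.

There are $Ht^{d-1}/M^d\ge2\varepsilon t^d/c_0$ blocks, and the permitted error after scaling is $\varepsilon t^d$. By Lemma 3.1, at least half of the blocks contain at least $t/2$ sites each. The total is $\Omega(\varepsilon t^{d+1})$. ∎

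## 4. Construction

We begin with an outline. A boundary is represented locally by two sites placed very close together on opposite sides of it. In a thin piece, such a site takes territory from the pieces beyond, unless a matching pair is placed on the opposite boundary. That pair needs a match in turn, so pairs come in *chains*.

We cut the chains where they turn, and choose a random family of them. We then add *guards* deep inside the pieces. The remaining errors are caused by the curvature of the pieces, and convexity bounds the total curvature.

Throughout this section we scale $Q$ to $[0,t]^d$, where $t\ge d$ will be chosen later. *Area* means $(d-1)$-dimensional measure. Let $\Sigma$ be the union of the boundaries of the pieces. Each of these boundaries has area at most $2dt^{d-1}$.

### 4.1. Mates

Fix a piece $C$. A *facet function* is the signed distance to the hyperplane of a facet, taken positive on the side of $C$. Its gradient is the inner unit normal. For $y$ in the relative interior of a facet, denote the facet function by $h_y$ and the normal by $\nu$.

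Let $\rho(y)$ be the radius of the largest ball in $C$ that is tangent to $\partial C$ at $y$. Its center is $y+\rho(y)\nu$, and

$$\rho(y)=\min_h\frac{h(y)}{1-m\cdot\nu},\tag{1}$$

where $h$ ranges over the other facet functions and $m$ is the normal of $h$.

The affine functions in (1) are distinct on the hyperplane $h_y=0$. Indeed, each has a unique affine extension with derivative $-1$ along $\nu$, namely $(h-h_y)/(1-m\cdot\nu)$. The gradient of this extension is parallel to $m-\nu$, which determines the unit vector $m$.

Consequently, for almost every $y$, the ball touches $\partial C$ at exactly one other point $y'$, the *mate* of $y$ in $C$. Let $\nu'$ be the normal at $y'$. Locally, $y\mapsto y'$ is reflection in the hyperplane $h_y=h_{y'}$. It is therefore an area-preserving involution.

The segment from $y$ to the center of its ball is the *spoke* of $y$ in $C$. Its interior consists of the interior points of $C$ whose unique nearest boundary point is $y$. Thus the spokes partition $C$ up to a null set, and volume is obtained by integrating spoke length with respect to area.

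Let $\theta(y)$ be the angle between $\nu$ and $-\nu'$.

**Lemma 4.1.** *For every $R>0$,*
$$\int_{\{y\in\partial C:\ \rho(y)\le R\}}\theta(y)\,dy=O(Rt^{d-2}).$$

**Proof.** Let $C_s$ be the polytope on which all facet functions are at least $s$. Consider the points of one facet whose mates lie in a given second facet. On this set $\theta$ is constant, and we may assume $\theta>0$. By (1), $\rho$ is affine there, with gradient of length $\tan(\theta/2)$.

The level set $\rho=s$, translated by $s\nu$, lies in a ridge of $C_s$ whose normals make the angle $\pi-\theta$. Each ridge arises from at most two ordered pairs of facets. Integrating over level sets bounds the integral by

$$2\int_0^R\ \sum_{\text{ridges }F\text{ of }C_s}\theta_F\cot(\theta_F/2)\operatorname{vol}_{d-2}(F)\,ds.$$

Since $\theta\cot(\theta/2)\le\pi\cos(\theta/2)\le\frac\pi2(\pi-\theta)$, the sum is $O(t^{d-2})$ by the fact on ridges. ∎

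Next we bound the territory that a site near $y$ can claim because $C$ curves away from its tangent hyperplane. Let $E(y)$ be the set of points $x$ such that $h_y(x)>0$, and $h(x)<0$ for some facet function $h$ whose normal satisfies $m\cdot\nu\ge-1/\sqrt2$.

**Lemma 4.2.** *For every $R>0$,*
$$\int_{\partial C}\operatorname{vol}\big(E(y)\cap B(y,R)\big)\,dy=O(R^{d+1}t^{d-2}).$$

**Proof.** By symmetry it suffices to integrate over the points with $\nu_d\ge1/\sqrt d$. Write $\bar x$ for the first $d-1$ coordinates of $x$.

Let $F$ be the supremum of all affine functions on $\mathbb R^{d-1}$ that have slope at most $4\sqrt d$ and whose graphs lie below $C$. Then $F$ is convex and $4\sqrt d$-Lipschitz. The hyperplane $h_y=0$ is the graph of one of these functions, $G_y$. Thus $F\ge G_y$, with equality at $\bar y$.

Take $x\in E(y)\cap B(y,R)$, with $h$ and $m$ as in the definition. Put $a=h_y(x)\le R$ and $\kappa=m\cdot\nu$. The point

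$$x^*=x-a\nu-4R(m-\kappa\nu)$$

lies on $h_y=0$, within distance $5R$ of $y$. Since $\kappa+4(1-\kappa^2)\ge1$ on $[-1/\sqrt2,1]$, we have

$$h(x^*)<-a\kappa-4R(1-\kappa^2)\le-a.$$

The function $h_y+h/(2\sqrt d)$ is nonnegative on $C$. Its gradient has length at most 2 and last coordinate at least $1/(2\sqrt d)$. Its zero set is therefore the graph of one of the functions defining $F$, and this graph passes at least $a/(4\sqrt d)$ above $x^*$. Hence $a\le4\sqrt d\,(F-G_y)(\bar x^*)$.

Let $R'=5\sqrt d\,R$, and let $\mathbf e_i$ be the coordinate vectors. The point $\bar x^*$ lies in the convex hull of the points $\bar y\pm R'\mathbf e_i$. Since $F-G_y$ is convex and nonnegative,

$$(F-G_y)(\bar x^*)\le\omega(\bar y):=\sum_{i<d}\big[F(\bar y+R'\mathbf e_i)+F(\bar y-R'\mathbf e_i)-2F(\bar y)\big].$$

Thus $E(y)\cap B(y,R)$ lies in a slab of width $4\sqrt d\,\omega(\bar y)$, and has volume $O(R^{d-1}\omega(\bar y))$.

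Along any line parallel to $\mathbf e_i$, the $i$th term of $\omega$ integrates to $R'^2$ times the total increase in the slope of $F$. This is $O(R^2)$. Hence the integral of $\omega$ over $[0,t]^{d-1}$ is $O(R^2t^{d-2})$. Finally, on the part of $\partial C$ under consideration, $y\mapsto\bar y$ is injective and reduces area by a factor of at most $\sqrt d$. ∎

### 4.2. Chains

Choose an orthonormal frame in which no facet normal has a zero coordinate. We will specify the frame in Section 4.4, and no constant before then depends on it.

We *link* mates $y,y'$ in $C$ if $\nu$ and $-\nu'$ lie in the same open orthant of the frame. This condition is symmetric. If it fails, we say that $y$ is *loose* in $C$.

Discard the null set of points of $\Sigma$ that lie on a ridge or have no well-defined mate, together with all points obtained from them by repeatedly taking mates. Every remaining point lies on at most two pieces, and so has at most two links. A *chain* is a connected component under links. Its *track* is the union of all spokes of its points.

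A track runs from $y$ in direction $\nu$ to the center of a ball. It then runs in direction $-\nu'$ to $y'$, and continues straight into the next piece. All of its directions therefore lie in one open orthant. This has two consequences.

1. A track is monotone in every coordinate of the frame. Its length inside a set of diameter $R$ is thus at most $\sqrt d\,R$.
2. After a track leaves a piece through a facet, it moves steadily away from the hyperplane of that facet. A chain thus has at most two points on any piece. In particular, chains are finite paths.

Orient each chain so that the first frame coordinate increases. Define the measure $\mu$ of a set of chains to be the area of the set of their first points. Since links preserve area,

$$\int\sum_{y\in\tau}f(y)\,d\mu(\tau)=\int_\Sigma f(y)\,dy.\tag{2}$$

In particular, the volume of a subset of $Q$ is the $\mu$-integral of the length of track inside it.

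Let $\Pi$ be a Poisson process of chains with intensity $\mu$, and let $Y$ be the union of its chains. By (2), $\mathbb E|Y|=O(nt^{d-1})$. By (2) and the second consequence above, any measurable subset $A$ of the boundary of a single piece satisfies

$$\Pr[Y\cap A=\emptyset]\le e^{-\operatorname{area}(A)/2}.\tag{3}$$

### 4.3. Guards

The *depth* of a point of $Q$ is its distance from $\Sigma$. For each piece $C$ and each $s\in\{1,2,4,\dots\}$, choose a maximal $(s/4)$-separated set of points of $C$ with depth exactly $s$. These points are the *guards*.

The balls of radius $s/8$ about the guards of depth $s$ in $C$ are disjoint. They lie in the part of $C$ with depth at most $2s$, which has volume at most $2s\operatorname{area}(\partial C)$. So there are $O(s^{1-d}t^{d-1})$ such guards, and $O(nt^{d-1})$ guards in all.

A guard $g\in C$ is *safe* if every $u\in\partial C$ is at least as close to some point of $Y$ as to $g$. In that case, the set of points strictly closer to $g$ than to $Y$ is convex, contains $g$, and misses $\partial C$. It therefore lies in $C$, so a safe guard causes no error.

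Let $X$ consist of $Y$ and the safe guards. Adding a chain to $\Pi$ can only enlarge $X$.

**Lemma 4.3.** *There is $c>0$, depending only on $d$, such that for all $x\in Q$ and $y\in\Sigma$,*
$$\Pr\big[X\cap B(x,|x-y|)=\emptyset\big]=O(e^{-c|x-y|}).$$

**Proof.** We first show that a guard $g\in C$ of depth $s$ is unsafe with probability $O(e^{-\Omega(s)})$. Cover space by $O(1)$ closed cones with apex $g$, such that any two unit directions in one cone differ by at most $1/2$. In a given cone, let $v$ be a point of $\partial C$ nearest to $g$, and put $\lambda=|v-g|\ge s$.

Suppose that a point $u\in\partial C$ in this cone shows $g$ to be unsafe. Then $B(u,|u-g|)$ misses $Y$. This ball contains the ball of radius $\lambda$ centered on the segment $gu$ at distance $\lambda$ from $g$, and hence contains $B(v,\lambda/2)$.

Shrinking $B(g,s)$ toward $v$ by a factor of 4 gives a ball of radius $s/4$ in $C\cap B(v,\lambda/2)$. Project this ball orthogonally onto a supporting hyperplane of $C$ at $v$. Each projecting segment stays in $B(v,\lambda/2)$ and meets $\partial C$. Hence $\partial C\cap B(v,\lambda/2)$ has area $\Omega(s^{d-1})$. The claim follows from (3) and a union bound over the cones.

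Now let $R=|x-y|$. We may assume $R\ge2$. There are two cases.

In the first case, some $a\in Q\cap B(x,R/2)$ has depth at least $R/2$. Let $s$ be the power of two in $(R/4,R/2]$. The segment from $a$ to $y$ contains a point $a'=y+\xi(a-y)$ of depth $s$. Since $s\le|a'-y|\le3\xi R/2$, we have $|a'-x|\le R-\xi R/2\le R-s/3$. So $B(x,R)$ contains a guard of depth $s$, and the claim applies.

In the second case, every point of $Q\cap B(x,R/2)$ has depth less than $R/2$. This set has volume $\Omega(R^d)$, because $R\le\sqrt d\,t$. Each track has length at most $\sqrt d\,R$ inside it. The chains whose tracks meet it therefore have measure $\Omega(R^{d-1})$. Each of these chains has a point in $B(x,R)$, since the depth of a point on a spoke is its distance from the foot of that spoke. The probability that $\Pi$ contains none of them is $e^{-\Omega(R^{d-1})}$. ∎

### 4.4. Putting it all together

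Our examples are the safe guards, together with the point $y+\eta\nu$ for every $y\in Y$ and every piece containing $y$. Each receives the label of its piece. For small $\eta>0$, this set is truthful.

**Theorem 4.4.** *Let $d\ge2$ and $0<\varepsilon<1$. Every tessellation of $[0,1]^d$ into $n$ convex pieces has a truthful $\varepsilon$-cover with $O(n^{(d+1)/2}\varepsilon^{-(d-1)/2})$ examples.*

**Proof.** We first choose the frame. For a uniformly random frame, $y$ is loose with probability at most $d\,\theta(y)/\pi$. Integrating Lemma 4.1 against $e^{-cR/2}\,dR$ shows that some frame satisfies

$$\sum_C\int_{y\text{ loose in }C}e^{-c\rho(y)/2}\,dy=O(nt^{d-2}).\tag{4}$$

Fix such a frame.

Almost every $x\in Q$ has a unique nearest point in $X$, provided $X$ is nonempty. If that point is a guard, then $x$ is correctly classified for all small $\eta$. If it is $y\in Y$, then for all small $\eta$ the point $x$ receives the label of the piece $C\ni y$ for which $h_y(x)>0$. Call $x$ *bad* if $x\notin C$. By dominated convergence, the upper limit of the error as $\eta\to0$ is at most the volume of the bad set.

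We claim that a bad point satisfies one of the following conditions, where $y$ and $C$ are as above.

- (a) $x\in E(y)$.
- (b) $y$ is loose in $C$, and $|x-y|\ge\rho(y)$.
- (c) $x\in E(y')$, and $|x-y'|\le3|x-y|$.

Choose a facet function $h$ of $C$ with $h(x)<0$, and let $m$ be its normal. If $m\cdot\nu\ge-1/\sqrt2$, then (a) holds. Otherwise (1) gives $\rho(y)\le h(y)\le|x-y|$, so (b) holds if $y$ is loose.

If $y$ is linked, then $y'\in Y$, and hence $|x-y|\le|x-y'|\le|x-y|+2\rho(y)\le3|x-y|$. The identity

$$|x-y'|^2-|x-y|^2=2\rho(y)\big(h_{y'}(x)-h_y(x)\big)$$

shows that $h_{y'}(x)>0$. The normals $\nu$ and $\nu'$ of linked points make an obtuse angle. Since $-m$ is within angle $\pi/4$ of $\nu$, it is not within $\pi/4$ of $\nu'$. Thus $m\cdot\nu'\ge-1/\sqrt2$, and (c) holds.

Let $Z_C(y)$ be the set of $x\in Q$ satisfying (a), (b) or (c). It does not depend on $\Pi$. For $y$ to be nearest to $x$, the ball $B(x,|x-y|)$ must miss $X$. Adding the chain of $y$ to $\Pi$ cannot make this event more likely. The Mecke formula, (2) and Lemma 4.3 therefore bound the expected bad volume by a constant times

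$$\sum_C\int_{\partial C}\int_{Z_C(y)}e^{-c|x-y|}\,dx\,dy.$$

Each of the three conditions contributes $O(nt^{d-2})$. For (a), integrate Lemma 4.2 against $e^{-cR}\,dR$. For (c), make the area-preserving substitution $y\mapsto y'$ and do the same with $c/3$. For (b), the inner integral is $O(e^{-c\rho(y)/2})$, and (4) applies.

By Markov's inequality, with probability at least $1/2$ we have both $|Y|=O(nt^{d-1})$ and bad volume $O(nt^{d-2})$. Every track has length at most $dt$, so $\mu$ has total mass at least $t^{d-1}/d\ge1$. Hence $Y$ is empty with probability at most $1/e$, and some outcome with $Y\neq\emptyset$ satisfies both bounds.

Fix this outcome, take $\eta$ small, and scale back to the unit cube. We obtain $O(nt^{d-1})$ examples with error $O(n/t^2)$. Taking $t$ to be a sufficiently large constant times $\sqrt{n/\varepsilon}$ completes the proof. ∎

## 5. Finding nearly optimal diagrams

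A particular tessellation may need far fewer examples than the worst case. In this section $d=2$, and we show how to compete with the best set of $k$ examples for a given $T$. We assume that $T$ is given as $n$ labelled triangles with rational vertices.

We first reduce to a finite set of possible sites. We then divide the plane into zones that can be treated independently, and solve each zone by a sweep.

### 5.1. A finite pool of sites

Simple rounding is not enough, because an optimal solution may use sites that are extremely distant or extremely close together.

**Lemma 5.1.** *Given $k$ and a small rational $\delta>0$, one can construct a grid of $(k/\delta)^{O(1)}$ rational points with the following property. Any set of at most $k$ examples can be replaced by at most $k$ examples on the grid, changing the classification of $Q$ only on area $O(\delta)$.*

**Proof.** *Distant sites.* Let $D_0=6k^2/\delta$. Delete the sites whose cells miss $Q$, and let $D=\min|p|$. The remaining sites satisfy $D\le|p|\le D+3$.

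Suppose that $D>D_0$. Put $\alpha_p=p/D$ and $\beta_p=(|p|^2-D^2)/(2D)\in[0,4]$. The nearest site to $x$ minimizes $\beta_p-\alpha_p\cdot x$. Replace $p$ by

$$\hat p=D_0\,\lambda(\beta_p)\,\alpha_p,\qquad\text{where}\quad\lambda(\beta)=\sqrt{\frac{1+2\beta/D_0}{1+2\beta/D}}.$$

Then $|\hat p|^2=D_0^2+2D_0\beta_p$, so the nearest new site minimizes $\beta_p-\lambda(\beta_p)\alpha_p\cdot x$.

On $[0,4]$, both $\lambda-1$ and its derivative are $O(1/D_0)$. The affine function comparing $p$ with $q$ therefore changes on $Q$ by $O(1/D_0)$ times the size $|\alpha_p-\alpha_q|+|\beta_p-\beta_q|$ of its coefficients. Its sign changes on area $O(1/D_0)$, which gives $O(\delta)$ over all pairs. We may thus assume that all sites are within $2D_0$ of every point of $Q$.

*Close sites.* Let $\eta=\delta/(kD_0)$, so that $k,D_0\le1/\eta$. Join two sites if their distance is less than $\eta^4$, and call the resulting components *clusters*. Each cluster has diameter at most $\eta^3$.

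In each cluster with at least two sites, fix one site $o$. For $p$ in the cluster, consider the unit vectors $u$ for which $p$ maximizes $p\cdot u$ over the cluster. Apart from finitely many directions, these sets divide the circle into arcs of length at most $\pi$. If the arc of $p$ has midpoint $m_p$ and half-length $\gamma_p>3\eta$, put

$$w_p=\frac{m_p}{\cos(\gamma_p-\eta)}.$$

For all other sites put $w_p=0$. Then $|w_p|\le2/\eta$, and $w_p\cdot u\le1$ for every unit vector $u$ outside the arc of $p$. If $w_p\ne0$ and $u$ lies in that arc at least $2\eta$ from its ends, then

$$w_p\cdot u\ge\frac{\cos(\gamma_p-2\eta)}{\cos(\gamma_p-\eta)}\ge\frac1{\cos\eta}\ge1+\frac{\eta^2}2.$$

Move each site $p$ to $p^*=p+\eta^9w_p$.

Call $x\in Q$ *exceptional* if it is within $\eta$ of the bisector of two original sites, or within $\eta$ of some $o$, or if the direction of $x-o$ is within $3\eta$ of the end of an arc of that cluster. The exceptional area is $O(k^2\eta+k\eta D_0)=O(\delta)$.

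Let $x$ be unexceptional. Its squared distances to two sites in different clusters differ by at least $2\eta^5$, and the move changes each by $O(\eta^7)$.

Within a cluster, let $p$ be the site whose arc contains the direction of $x-o$, and let $q$ be any other site. Put $v=x-(p^*+q^*)/2$. Then $|v-(x-o)|\le2\eta^3$. So $|v|\ge\eta/2$, and the direction of $v$ lies at least $2\eta$ inside the arc of $p$. Therefore

$$|x-q^*|^2-|x-p^*|^2=2(p-q)\cdot v+2\eta^9(w_p-w_q)\cdot v\ge\eta^{12}/2.$$

The same calculation without the move shows that $p$ was originally the nearest site of its cluster.

Thus the nearest site to $x$ is unchanged, and it now wins by at least $\eta^{12}/2$ in squared distance. Rounding to a grid of spacing $\eta^{14}$ changes squared distances by $O(\eta^{13})$, and so preserves the winner. If several sites round to the same point, none of them wins at an unexceptional point, and we keep any one. ∎

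From now on, the sites must come from a *pool* of $N$ rational points, each with a nonempty list of permitted labels.

### 5.2. Plans

Fix an integer $b\ge4$. Put $A=b^2$, $\Lambda=A^{2b}$ and $Q'=[-1,2]^2$.

For $i=1,\dots,b$, choose a rational slope $\sigma_i\in[(i-1)/b,(i-\frac12)/b]$ such that $x_1+\sigma_ix_2$ takes distinct values on the pool. At most $N^2$ slopes are forbidden. The corresponding directions differ by angles of at least $1/(4b)$.

A *layout* consists of three choices.

- An integer $a\in\{1,\dots,b\}$. It determines scales $s_j=A^{-2a}\Lambda^{1-j}$ for $j\ge1$. We put $s_0=\infty$, and let $J$ be the least $j\ge1$ with $As_j\le1/(bk)$.
- A shift $v\in(s_J\mathbb Z)^2\cap[0,s_1)^2$.
- A slope $\sigma\in\{\sigma_1,\dots,\sigma_b\}$.

For $1\le j\le J$, the *squares of level $j$* are the half-open squares of the grid $s_j\mathbb Z^2+v$ that meet $Q'$. The whole plane is the single square of level 0. The squares form a tree in which every node has $O(\Lambda^2)$ children. For fixed $b$, the numbers of layouts and squares are polynomial in $k$.

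The *lines* of a square $S$ of level $j<J$ are those lines $x_2=\sigma x_1+is_{j+1}$, with $i\in\mathbb Z$, that meet $S\cap Q'$. There are $O(\Lambda)$ of them.

A *plan* selects a subtree containing the root. The *zone* $\Omega_S$ of a selected square $S$ is $S$ with its selected children removed. Distinct zones are disjoint. For each selected square of level less than $J$, the plan also chooses a set $P_S\subseteq\Omega_S$ of pool points with permitted labels. It uses at most $k$ points in total.

For $p\in P_S$, we define two convex sets.

- $K(p)$ is the convex hull of the points of $Q'$ that lie both on a line of $S$ and in the closed Voronoi cell of $p$ with respect to $P_S$.
- $I(p)$ is the set of $x$ with $|x-p|<|x-q|$ for every point $q\notin\Omega_S$. Equivalently, the closed disk centered at $x$ and passing through $p$ lies in $\Omega_S$.

The *gain* of $p$ is the area of the part of $Q\cap K(p)\cap I(p)$ that has the label of $p$. The *value* of the plan is the sum of the gains.

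A point of $K(p)\cap I(p)$ is at least as close to $p$ as to any site in any zone. Hence the examples of a plan correctly classify an area at least equal to its value.

**Lemma 5.2.** *For every set $P$ of at most $k$ examples from the pool, some layout has a plan of value at least $1-\operatorname{err}(P)-O(1/b)$.*

**Proof.** Delete the sites whose cells miss $Q$. Let $V_p$ be the intersection of the cell of $p$ with $Q'$, and let $\ell_p$ be its diameter. The areas of these sets sum to 9.

Choose $a$ uniformly at random, and then choose $v$ and $\sigma$ uniformly and independently. Say that $p$ has *level* $j\in\{0,\dots,J-1\}$ if

$$As_{j+1}\le\ell_p\le s_j/A.$$

If $j\ge1$, then $\ell_p<1$, so $V_p$ is the entire cell and contains $p$.

The *core* of $p$ is $\{x\in V_p:|x-p|\ge\ell_p/b\}$, which is nonempty. The *disks* of $p$ are the closed disks centered in its core and passing through $p$. They inherit the level of $p$. A disk of level $j$ has no site in its interior, and its radius lies between $bs_{j+1}$ and $s_j/A$.

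We now define the plan. A child of a selected square of level $j$ is selected if it meets no disk of level $j$. A site $p$ of level $j$ is *kept* if the square $S$ of level $j$ containing it is selected and contains the closed disk of radius $2\ell_p$ about $p$. In that case we put $p$ in $P_S$ with its original label. All sites of level 0 are kept.

The disks of a kept site lie in $S$ and miss the selected children of $S$. So $p\in\Omega_S$, and the core of $p$ lies in $I(p)$. Since $P_S\subseteq P$, the set $K(p)$ contains the convex hull of the intersections of $V_p$ with the lines of $S$.

It suffices to show that the sets $V_p\cap K(p)\cap I(p)$, for kept $p$, cover all of $Q'$ except expected area $O(1/b)$. There are five sources of loss.

*Sites with no level.* The cells with $\ell_p<As_J$ have total area at most $1/b$. Any other site with no level has $\ell_p\in(s_j/A,As_j)$ for some $j\ge1$. These intervals are disjoint for distinct pairs $(a,j)$, so this event has probability at most $1/b$.

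*Sites near a grid line.* For a site of level $j\ge1$, the disk of radius $2\ell_p$ about it meets a grid line of level $j$ with probability at most $2(4/A+s_J/s_j)=O(1/b)$.

*Points outside the core.* Let $w$ be the greatest length of a chord of $V_p$ perpendicular to a diameter. The part of $V_p$ outside the core has area at most $2\ell_pw/b$, while $V_p$ has area at least $\ell_pw/2$. The fraction lost is at most $4/b$.

*Points outside $K(p)$.* With probability at least $1-1/b$, the lines make an angle of at least $1/(8b)$ with a fixed diameter of $V_p$. If $p$ has level $j$, the width $W$ of $V_p$ perpendicular to the lines is then at least $\ell_p/(9b)\ge bs_{j+1}/9$.

Consider the length of the chords of $V_p$ parallel to the lines. It is a unimodal function, with maximum $w$, say. In a strip between consecutive lines, the area lost is at most $s_{j+1}$ times the oscillation of this function over the strip. The total loss is at most $2s_{j+1}w$, while $V_p$ has area at least $Ww/2$. The fraction lost is at most $36/b$.

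*Sites in unselected squares.* If the square of a site $p$ of level $j$ is not selected, then for some $i<j$ the square of level $i+1$ containing $p$ meets a disk of level $i$. Fix $i$. Let $Z_i$ be the union of the cells $V_p$ lost in this way, and choose one such disk for each of them.

Over this finite family of disks, with centers $z$ and radii $r$, define

$$g(x)=\min\,(|x-z|-r).$$

For each lost site, $0\le g(p)\le\sqrt2\,s_{i+1}$. Since $g$ is 1-Lipschitz and $\ell_p\le s_{i+1}/A$, we have $|g|\le2s_{i+1}$ on $Z_i$.

Assign each point to a disk attaining the minimum. The resulting regions have null intersections, and the triangle inequality shows that each is star-shaped about the center of its disk. Consider a ray from a center $z$ that meets $Z_i$ within the region of that disk. It does so only at distances in $[r-2r/b,r+2r/b]$, which contribute at most $4r^2/b$ to the area integral in polar coordinates.

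The initial segment of the ray of length $r/2$ contributes $r^2/8$. This segment lies in the same region, and it lies in $Q'$ by convexity. Its points are at distance between $r/2$ and $3r/2$ from $P$. Therefore

$$\operatorname{area}(Z_i)\le\frac{32}b\,\operatorname{area}\{x\in Q':\ s_{i+1}<\operatorname{dist}(x,P)<s_i\}.$$

The sets on the right are disjoint for different $i$. The total loss is thus $O(1/b)$, regardless of the number of levels.

The expected loss from all five sources is $O(1/b)$, so some layout achieves this bound. ∎

### 5.3. Computing a plan

**Lemma 5.3.** *For fixed $b$ and a given layout, a plan whose value is within $2/b$ of the maximum can be found in time polynomial in $k$ and the input length.*

**Proof.** First fix a square $S$ and a set of selected children, and thus a zone. Let $m=O(\Lambda)$ be the number of lines of $S$. For the description, rotate coordinates so that line $i$ is $x_2=c_i$. The pool points then have distinct first coordinates, and we order them accordingly.

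Lift each point $p$ to

$$p^{(i)}=\big(p_1,\ p_1^2+(p_2-c_i)^2\big).$$

The squared distance from $(\xi,c_i)$ to $p$ is $\xi^2+(-2\xi,1)\cdot p^{(i)}$. So the cell of $p\in P_S$ meets line $i$ exactly when $p^{(i)}$ lies on the lower convex hull of the lifted set. The intersection is determined by $p$ and its neighbors on that hull. Points in the interior of a hull edge are counted as lying on the hull.

All $m$ hulls list their points in the same order, so we can build them in a single sweep. A *state* records the last chosen point $p$ and, for each line $i$, two points $l_i\le p<r_i$ that are to be consecutive on hull $i$. We allow the symbols $\pm\infty$. In an initial state, $p$ and all $l_i$ are $-\infty$. In a final state, all $r_i$ are $+\infty$.

A transition chooses a pool point $q>p$ in the zone. For each $i$, one of the following must hold.

- We have $q<r_i$, both $l_i$ and $r_i$ are finite, and $q^{(i)}$ is strictly above the segment joining their lifts. The pair is unchanged.
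- We have $q=r_i$, and the pair becomes $(q,r_i')$ for some $r_i'>q$. If $l_i$ and $r_i'$ are finite, then $q^{(i)}$ must be on or below the segment joining their lifts.

A path from an initial state to a final state describes, for each line, a convex chain with all other chosen points strictly above it. That chain is the lower hull. Conversely, every set $P_S$ gives such a path.

Each transition determines $K(q)$, and the zone determines $I(q)$. We weight the transition by the greatest gain of $q$ over its permitted labels. The sets involved are convex, and membership of a rational point can be tested in polynomial time in the original coordinates. Counting the points of a grid of spacing $\xi$ estimates the area of a convex subset of $Q$ to within $O(\xi)$. Applying this to each triangle of $T$ gives every gain to within $1/(bk)$ in polynomial time.

The state graph is acyclic and has at most $(N+2)^{2m+1}$ vertices. A longest path computation finds the best estimated value for the zone for each number of sites from 0 to $k$.

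Finally, process the tree of squares from the leaves upward. Squares of level $J$ have value zero. For each other square, try all $2^{O(\Lambda^2)}$ sets of selected children. Combine the table for the resulting zone with the tables for those children, one at a time, maximizing over divisions of the number of sites. This finds a plan of greatest estimated value. The estimated value of every plan is within $1/b$ of its true value. ∎

We run this procedure for every layout and return the examples of the plan with the greatest estimated value. If that plan is empty, we return any one example from the pool.

**Theorem 5.4.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm with the following guarantee. Given a tessellation of the unit square by labelled rational triangles and an integer $k\ge1$, it returns a set $P$ of at most $k$ examples such that*

$$\operatorname{err}(P)\le\operatorname{err}(P^*)+\varepsilon$$

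*for every set $P^*$ of at most $k$ examples in the plane. The same holds if both $P$ and $P^*$ must be chosen from a finite set of labelled rational points given in the input.*

**Proof.** For a given pool we may assume $k\le N$. The result then follows from Lemmas 5.2 and 5.3, with $b$ a sufficiently large constant times $1/\varepsilon$.

For unrestricted examples, Theorem 4.4 supplies an $(\varepsilon/2)$-cover with at most $k_0=O(n^{3/2}/\sqrt\varepsilon)$ examples. Replacing $k$ by $\min(k,k_0)$ therefore increases the best achievable error by at most $\varepsilon/2$. Use the grid of Lemma 5.1 as the pool, with $\delta=1/b$ and all labels permitted. The further loss is $O(1/b)$, which is at most $\varepsilon/2$ for the same kind of choice of $b$. ∎

In particular, by trying $k=1,2,\dots$ and computing the error of each output, we can find in polynomial time an $\varepsilon$-cover that is no larger than any $(\varepsilon/2)$-cover. It is then no larger than a minimal exact Voronoi cover.

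## 6. Conclusion

In each fixed dimension, and for $1/n\le\varepsilon\le c_d$, we have determined up to a constant factor how many examples the nearest neighbor algorithm needs in the worst case to represent $n$ convex pieces with error volume $\varepsilon$. In the plane, we have also shown that the intractability found by Heath and Kasif disappears once any fixed additive error is allowed.

Several questions remain. Our bounds need not match for $\varepsilon<1/n$. The exponent in our running time is $(1/\varepsilon)^{O(1/\varepsilon)}$, so the algorithm is not practical. It also does not address higher dimensions, arbitrary distributions of queries, or the requirement of exactly one site per region.
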